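# Permutation matrices: moments of moments and large deviations of the characteristic polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_n$ be the characteristic polynomial of a uniformly distributed $n\times n$ permutation matrix, and let $\|Z_n\|_\beta$ be its $L^\beta$ norm on the unit circle. For every fixed $0<\beta\le\infty$ and every fixed real $s$, we find the exponent in $\mathbb E\|Z_n\|_\beta^s=n^{\tau_\beta(s)+o(1)}$. There are four phases, one of which is frozen and one of which comes from permutations with only odd cycles. For $s>0$, outside the frozen phase and the phase boundaries, we obtain the moments up to constant factors.

We also determine the upper and lower tails of $\|Z_n\|_\beta$ at fixed levels $n^y$, $y>0$, up to a factor $n^{o(1)}$. For $\beta=\infty$ this extends the law of large numbers of Cook and Zeitouni for the maximum to large deviations.

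## 1. Introduction

Keating and Snaith [KS] used the moments of the characteristic polynomial of a random unitary matrix $U$ to predict those of the Riemann zeta function. Fyodorov, Hiary and Keating [FHK, FK] then passed from a single point to the whole circle. They considered the maximum of the polynomial and its *moments of moments*
$$\mathbb E\Big[\Big(\int_0^1|\det(I-e^{2\pi i\theta}U)|^\beta\,d\theta\Big)^q\Big].$$
Much is now known about these moments for the circular ensembles, see [BK, Fa, CMNN].

We study the same questions for a permutation matrix $g$ chosen uniformly from $S_n$. If $g$ has $C_m$ cycles of length $m$, then
$$Z_n(x):=\det(I-xg)=\prod_{m=1}^n(1-x^m)^{C_m}.$$
A central limit theorem for $\log Z_n(x)$ at a suitable fixed point was proved in [HKOS]. The integer moments at a fixed point were found by Zeindler.

**Theorem 1.1** ([Z]). *Let $k\ge1$ be an integer and let $|x|=1$, with $x$ not a root of unity. Then $\mathbb E|Z_n(x)|^{2k}\sim C(k,x)\,n^{\binom{2k}{k}-1}$ for a constant $C(k,x)>0$.*

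The leading order of the maximum is also known.

**Theorem 1.2** (Cook and Zeitouni [CZ]). *The ratio $\log\max_{|x|=1}|Z_n(x)|/\log n$ converges in probability to a constant $x_0\approx0.652$.*

Lu [Lu] has recently found the term of order $\log\log n$, which was conjectured by Cook and Gu. His theorem also allows conditioning on a number of cycles of order $\log n$.

These results on the maximum concern events whose probability tends to one. Moments of moments are instead carried by events of polynomially small probability. They cannot be obtained by integrating Theorem 1.1 either, since for $k\ge2$ the constant $C(k,x)$ has non-integrable singularities at roots of unity. To our knowledge, neither the moments of moments nor the tail exponents of the maximum have been determined before.

Write $\|Z_n\|_\beta$ for the $L^\beta$ norm with respect to the uniform probability measure on the circle. For each fixed $0<\beta\le\infty$ we calculate the growth exponents of

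- (i) $\mathbb E\|Z_n\|_\beta^s$ for $s>0$ (Sections 4 and 6.2),
- (ii) $\mathbb E\|Z_n\|_\beta^s$ for $s<0$ (Section 6.1),
- (iii) the upper and lower tail probabilities of $\|Z_n\|_\beta$ at levels $n^y$, $y>0$ (Section 6.3).

The statements are in Section 2. For example, there are constants $s_1\approx2.53$ and $s_2\approx3.38$ such that
$$\mathbb E\max_{|x|=1}|Z_n(x)|^s\asymp\begin{cases}n^{\binom{s}{s/2}},&s_1<s<s_2,\\ n^{2^{s-1}-1},&s>s_2.\end{cases}$$
The numbers $\binom{2k}{k}$ and $2^{2k-1}$ also appear side by side in the work of Granville, Koukoulopoulos and Maynard [GKM] on even moments of sieve weights and their permutation analogue.

Two kinds of argument are used. The first is a decomposition of the circle into major and minor arcs, as in [CZ].

The second replaces the usual analysis of correlations between several points. We insert the cycles in increasing order of length. By Parseval's identity, a new cycle of random length $m$ sees $m\theta$ as equidistributed under any measure that is not concentrated at scale $1/m$. This gives a recursion for real moments. It also gives a lower bound for the norms which fails with smaller probability than any power of $n$. Theorem 1.2 is not used, and follows as a special case.

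Revealing factors in increasing order and using an $L^2$ estimate is an idea from the theory of divisors [MT]. Our selection of large values is modelled on branching with a cutoff [BD].

## 2. Moments and tails of $\|Z_n\|_\beta$

### 2.1. Definitions and notation

We write $\mathbb T=\mathbb R/\mathbb Z$, $e(\theta)=e^{2\pi i\theta}$, $a\wedge b=\min(a,b)$ and $1/\infty=0$. The distance from $\theta$ to $\mathbb Z$ is $|\theta|_{\mathbb T}$. Polynomials under an integral sign are evaluated at $e(\theta)$. Implied constants may depend on all fixed parameters. Put
$$f_s(\theta)=|1-e(\theta)|^s,\qquad \Lambda(s)=\int_{\mathbb T}f_s=\frac{\Gamma(s+1)}{\Gamma(s/2+1)^2},\qquad \phi=\log\Lambda,$$
$$D(\gamma)=\gamma\phi'(\gamma)-\phi(\gamma),\qquad h(\lambda)=\lambda\log\lambda-\lambda+1 .$$

**Definition 2.1.** For $s\in\mathbb R$, let $\gamma_s>0$ solve $D(\gamma)\Lambda(\gamma)^{s/\gamma}=1$. Let $s_1,s_2>0$ solve $\Lambda(s_1)D(s_1)=1$ and $\Lambda(s_2)=2^{s_2-1}-1$. These solutions exist and are unique by Lemma 2.6. Put
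$$A_s(\gamma)=\Lambda(\gamma)^{s/\gamma}+\frac s\gamma-1,$$
so that $A_s(s)=\Lambda(s)$ for $s>0$. For $0<\beta\le\infty$ put
$$\tau^{(1)}(s)=2^{s-1}-1-\frac s\beta,\qquad \tau^{(2)}(s)=\Lambda(s)-\frac s\beta,\qquad \tau^{(3)}(s)=A_s(\beta\wedge\gamma_s)-\frac s\beta,$$
and
$$\tau_\beta(s)=\begin{cases}\tau^{(3)}(s),&s\le s_1,\\ \max\{\tau^{(1)}(s),\tau^{(2)}(s),\tau^{(3)}(s)\},&s>s_1.\end{cases}$$
Finally, for $\lambda,y>0$ put
$$x_\beta(\lambda)=\min_{0<\gamma\le\beta,\ \gamma<\infty}\frac{1+\lambda\phi(\gamma)}{\gamma}-\frac1\beta,\qquad I_\beta(y)=\sup_{s\in\mathbb R}\big(sy-\tau_\beta(s)\big).$$

The number $x_\infty(1)$ is the constant $x_0$ of [CZ], and $x_\infty(\lambda)$ is the conditional leading order found in [Lu].

### 2.2. The main theorems

**Theorem 2.2.** *Fix $0<\beta\le\infty$ and $s\in\mathbb R$.*

1. *We have $\mathbb E\|Z_n\|_\beta^s=n^{\tau_\beta(s)+o(1)}$.*
2. *If $s>0$, $s\ne s_2$ and $A_s(\beta\wedge\gamma_s)\ne\tau_\infty(s)$, then $\mathbb E\|Z_n\|_\beta^s\asymp n^{\tau_\beta(s)}$.*

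**Theorem 2.3.** *Fix $0<\beta\le\infty$. The function $I_\beta$ is finite and convex on $(0,\infty)$, and vanishes only at $x_\beta(1)$. For fixed $y$,*
$$\mathbb P\big[\|Z_n\|_\beta\le n^y\big]=n^{-I_\beta(y)+o(1)}\quad\text{if }0<y<x_\beta(1),$$
$$\mathbb P\big[\|Z_n\|_\beta\ge n^y\big]=n^{-I_\beta(y)+o(1)}\quad\text{if }y>x_\beta(1).$$

The proofs of the lower bounds explain the three exponents. The first comes from odd cycles, which make $Z_n$ large near $-1$. The second comes from an exceptional peak elsewhere. The third comes from changing only the number of cycles. It splits into a bulk phase $\beta<\gamma_s$ and a *frozen* phase $\beta\ge\gamma_s$, in which $\tau_\beta(s)+s/\beta$ no longer depends on $\beta$.

### 2.3. Corollaries of Theorems 2.2 and 2.3

**Corollary 2.4.** *For fixed real $\beta>0$ and $q\ge1$,*
$$\mathbb E\Big[\Big(\int_{\mathbb T}|Z_n|^\beta\Big)^q\Big]=n^{\tau+o(1)},\qquad \tau=\max\big\{\Lambda(\beta)^q-1,\ \Lambda(\beta q)-q,\ 2^{\beta q-1}-1-q\big\}.$$
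*If only one of the three terms attains the maximum, then the moment is $\asymp n^\tau$.*

*Proof.* Take $s=\beta q\ge\beta$ and use Lemma 2.6 below. If $s\le s_1$, then $\beta\le s\le\gamma_s$ and $A_s(\beta)\ge\Lambda(s)>2^{s-1}-1$. If $\beta>\gamma_s$, then $s>s_1$ and $A_s(\gamma_s)<A_s(\beta)\le\Lambda(s)$. In the remaining case the two formulas agree term by term. So $\tau=\tau_\beta(s)$.

If the maximum is attained once, then either $A_s(\beta\wedge\gamma_s)>\tau_\infty(s)$, or $A_s(\beta\wedge\gamma_s)<\tau_\infty(s)$ and $s\ne s_2$. These are the two cases treated in Section 6.4. ∎

**Corollary 2.5.** *The moments of the maximum have exponent*
$$\tau_\infty(s)=\begin{cases}A_s(\gamma_s),&s\le s_1,\\ \Lambda(s),&s_1\le s\le s_2,\\ 2^{s-1}-1,&s\ge s_2,\end{cases}$$
*and $\mathbb E\|Z_n\|_\infty^s\asymp n^{\tau_\infty(s)}$ for $s>s_1$, $s\ne s_2$. Put $y_1=\Lambda'(s_1)\approx1.40$, $y_2=\Lambda'(s_2)\approx2.37$ and $y_3=2^{s_2-1}\log2\approx3.60$. Then*
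$$I_\infty(y)=\begin{cases}h(\lambda)\ \text{ where }x_\infty(\lambda)=y,&0<y\le y_1,\\ sy-\Lambda(s)\ \text{ where }\Lambda'(s)=y,&y_1\le y\le y_2,\\ s_2y-\Lambda(s_2),&y_2\le y\le y_3,\\ \kappa\log(2\kappa)-\kappa+1\ \text{ where }\kappa=y/\log2,&y\ge y_3.\end{cases}$$

*Proof.* For $s>s_1$ we have $A_s(\gamma_s)<A_s(s)=\Lambda(s)$. The Legendre transform is calculated with Lemma 2.6(5). ∎

### 2.4. Easy facts about the exponents

**Lemma 2.6.**

1. *The numbers $\gamma_s,s_1,s_2$ are well defined, $\gamma_s$ is smooth and decreasing in $s$, and $2<s_1<3<s_2$. We have $\gamma_s\ge s$ exactly when $s\le s_1$.*
2. *For $s>0$, the function $A_s$ decreases strictly on $(0,\gamma_s]$ and increases strictly afterwards. For $s<0$ the directions are reversed.*
3. *For $2\le s\le s_1$ we have $2^{s-1}-1\le A_s(\gamma_s)$.*
4. *The minimum defining $x_\beta(\lambda)$ is attained at $\gamma=\beta\wedge D^{-1}(1/\lambda)$, and*
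$$0\le x_\beta(\lambda)=\lambda\big(\phi'(\gamma)-D(\gamma)/\beta\big)\le\lambda\log2.$$
5. *Put $\gamma=\beta\wedge\gamma_s$ and $\lambda_s=\Lambda(\gamma)^{s/\gamma}$. Then $\gamma$ is the minimizer for $x_\beta(\lambda_s)$. The function $\tau^{(3)}$ is $C^1$, with derivative $x_\beta(\lambda_s)$, and $sx_\beta(\lambda_s)-\tau^{(3)}(s)=h(\lambda_s)$.*

*Proof.* The series for the trigamma function gives
$$\phi''(\gamma)=\int_0^\infty\frac{te^{-\gamma t}}{1+e^t}\,dt,\qquad\text{hence}\qquad\frac1{2(\gamma+1)^2}\le\phi''(\gamma)\le\frac1{2\gamma^2}.$$
Since $D'=\gamma\phi''$, the function $D$ increases from $0$ to $\infty$. Also $\phi(\gamma)/\gamma$ increases from $0$ to $\log2$.

(1) The equation for $\gamma_s$ reads $s=S(\gamma):=-\gamma\log D(\gamma)/\phi(\gamma)$. We have $S(0+)=\infty$, $S(\infty)=-\infty$ and
$$S'=\frac{D^2\log D-\gamma^2\phi''\phi}{D\phi^2}.$$
This is negative if $D\le1$. Suppose that $D(\gamma)=1+z$ with $z>0$. From $D(2)=1-\log2$ and $D'\le1/(2\gamma)$ we get $\gamma\ge8e^{2z}$. Then $\gamma^2\phi''\ge1/3$ and $\phi\ge\gamma\phi(2)/2\ge\gamma/3$. Therefore
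$$\gamma^2\phi''\phi\ge\tfrac89e^{2z}>4e^{2z-2}\ge z(1+z)^2\ge D^2\log D,$$
and $S'<0$ everywhere.

The function $\Lambda D$ increases, and $2^{-s}(\Lambda(s)+1)$ decreases to $0$. The remaining claims follow from $\Lambda(2)=2$, $\Lambda(3)=32/(3\pi)$ and $D(3)=6\log2-\frac52-\log\Lambda(3)>0.43$.

(2) We have $\partial_\gamma A_s=s\gamma^{-2}(D\Lambda^{s/\gamma}-1)$, and the bracket has the sign of $s-S(\gamma)$.

(3) For fixed $\gamma$, the function $2^{-s}(A_s(\gamma)+1)$ decreases for $s\ge2$. At $s=s_1$ it is at least $2^{-s_1}(\Lambda(s_1)+1)>1/2$, by (1) and (2).

(4) The derivative of $(1+\lambda\phi)/\gamma$ is $(\lambda D-1)/\gamma^2$. The formula follows by substitution, and the bounds follow from $\phi\ge0$ and $\phi'\le\log2$.

(5) We have $\lambda_sD(\gamma)\le1$, with equality if $\gamma_s\le\beta$. So $\gamma$ is the minimizer in (4). When we differentiate $\tau^{(3)}$ from either side, either $\gamma$ is constant or $\partial_\gamma A_s=0$. The derivative is therefore $(1+\lambda_s\phi(\gamma))/\gamma-1/\beta$. The last identity follows by substitution. ∎

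## 3. Poisson products

### 3.1. Deterministic inequalities

A *cycle product* is a finite product $P$ of factors $1-x^m$. We call the numbers $m$ its *lengths*, and write $K(P)$ for the number of factors. Put
$$N_P(v)=\int_{\mathbb T}(\log|P|-v)^+ .$$
Since $\int\log|P|=0$, we have $\|P\|_\beta\ge1$ and $N_P(-1)\ge1$.

If $P$ has degree $T\ge1$, Bernstein's inequality gives
$$|P|\ge\tfrac12\|P\|_\infty\quad\text{within distance }1/(4\pi T)\text{ of any maximum in }\mathbb T. \tag{3.1}$$
Together with $\|P\|_\beta\le\|P\|_\infty^{1-\gamma/\beta}\|P\|_\gamma^{\gamma/\beta}$, this gives Nikolskii's inequality
$$\|P\|_\beta\ll(1+T)^{1/\gamma-1/\beta}\|P\|_\gamma\qquad(\gamma\le\beta). \tag{3.2}$$

Long cycles cannot destroy the large values of a product. For the maximum norm, a similar statement is [Lu, Lemma 2.4].

**Lemma 3.1.** *Let $P,Q$ be cycle products, and suppose that all lengths of $Q$ are at least $L>0$. Put $\Delta=\deg P/L+K(Q)$. Then*
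$$\|PQ\|_\beta\ge e^{-\Delta}\|P\|_\beta,\qquad N_{PQ}(v-\Delta)\ge N_P(v).$$

*Proof.* Let $r=e^{-1/L}$. For $|x|=1$ we have $|1-r^mx^m|^2=(1-r^m)^2+r^m|1-x^m|^2$. Use the second term for the factors of $P$ and the first for those of $Q$. This gives $\log|PQ(rx)|\ge\log|P(x)|-\Delta$.

The function $\log|PQ|$ is the Poisson integral of its boundary values. By Jensen's inequality, $\int\Psi(\log|PQ|)\ge\int\Psi(\log|P|-\Delta)$ for each convex increasing $\Psi$. Both claims follow, the case $\beta=\infty$ by taking a limit. ∎

### 3.2. Comparison with $Z_n$

We use the standard Poisson model for the cycle counts, see [ABT]. Under $\mathbb P_\lambda$, let the $Y_m$ be independent Poisson variables with means $\lambda/m$. We omit the index when $\lambda=1$. Put
$$P_{L,M}=\prod_{L<m\le M}(1-x^m)^{Y_m},\qquad P_M=P_{0,M},\qquad T_M=\deg P_M,\qquad H_M=\sum_{m\le M}\frac1m.$$
Note that $M\le e^{H_M}\le eM$.

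Let $H=H_M-H_L$. The number $K$ of factors of $P_{L,M}$ is Poisson with mean $\lambda H$. Given $K$, the lengths are independent with law $1/(mH)$. If $M\ge2L\ge2$, then $H\ge1/2$, so each length takes any given value with probability at most $2/L$.

On these variables, $d\mathbb P_1/d\mathbb P_\lambda=\lambda^{-K}e^{(\lambda-1)H}$. By Chebyshev's inequality for $K$, every event $\mathcal E$ determined by $P_{L,M}$ satisfies
$$\mathbb P_\lambda[\mathcal E]\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_1[\mathcal E]\ge e^{-(h(\lambda)+o(1))H}\qquad(H\to\infty). \tag{3.3}$$

On the event $T_M<n$ we put $P_M^+=(1-x^{n-T_M})P_M$. We write $Z_{n,M}$ for the product of those factors of $Z_n$ whose length is at most $M$.

**Lemma 3.2.** *Let $F\ge0$ be a function on cycle products.*

1. *We have $\mathbb EF(Z_n)\ge n^{-1}e^{H_M}\,\mathbb E[F(P_M^+);\,T_M<n]$, with equality if $M\ge n$.*
2. *We have $\mathbb E[F(Z_{n,M});\,Z_{n,M}\ne Z_n]\le e\,\mathbb EF(P_M)$.*
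3. *For $t>0$ we have $\mathbb P[Z_{n,M}=Z_n]\le eM\exp(e^t-tn/M)$.*

*Proof.* For a partition $\mu$ with $c_m$ parts equal to $m$, let $z_\mu=\prod m^{c_m}c_m!$, and let $Q_\mu$ be the corresponding cycle product. The cycle containing $1$ has uniform length, and the rest of the permutation is uniform. Hence
$$\mathbb EF(Z_n)=\frac1n\sum_{|\mu|<n}z_\mu^{-1}F\big((1-x^{n-|\mu|})Q_\mu\big).$$
If all parts of $\mu$ are at most $M$, then $\mathbb P[P_M=Q_\mu]=e^{-H_M}z_\mu^{-1}$. This proves (1).

For such $\mu$ we have $\mathbb P[Z_{n,M}=Q_\mu]=z_\mu^{-1}\varrho_{n-|\mu|}$, where $\varrho_N$ is the probability that an element of $S_N$ has no cycle of length at most $M$. Clearly $\varrho_N=0$ for $1\le N\le M$. For $N>M$, the equality in (1) gives $\varrho_N\le N^{-1}e^{H_N-H_M}\le e^{1-H_M}$. This proves (2).

The probability in (3) is $e^{H_M}\mathbb P[T_M=n]$. By convexity,
$$\log\mathbb Ee^{tT_M/M}=\sum_{m\le M}\frac{e^{tm/M}-1}{m}\le e^t-1,$$
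and we apply Markov's inequality. ∎

For fixed $s>0$ we write
$$U_\beta(M)=M^{s/\beta}\,\mathbb E\|P_M\|_\beta^s.$$

**Lemma 3.3.** *Let $s>0$. There is $c_0>0$ such that*

1. *$U_\beta(M)\ll U_\gamma(M)$ if $\gamma\le\beta$;*
2. *$\mathbb E\|Z_n\|_\beta^s\ll\mathbb E\|P_M\|_\beta^s$ if $n\le M\le2n$;*
3. *$\mathbb E\|Z_n\|_\beta^s\gg(M/n)\,\mathbb E\|P_M\|_\beta^s$ if $M\le c_0n$.*

*Proof.* Weighting by $e^{T_M/M}$ changes the means to $e^{m/M}/m$, with a normalizing constant at most $e^{e-1}$. This amounts to adding an independent Poisson number of factors, with mean at most $e-1$. Each added factor multiplies the norm by at most $2$. Hence
$$\mathbb E\big[e^{T_M/M}\|P_M\|_\beta^s\big]\ll\mathbb E\|P_M\|_\beta^s. \tag{3.4}$$
Now (1) follows from (3.2) and (3.4), and (2) follows from Lemma 3.2(1).

For small $c_0$, (3.4) shows that the event $T_M\le n/2$ carries at least half of $\mathbb E\|P_M\|_\beta^s$. On this event Lemma 3.1 gives $\|P_M^+\|_\beta\ge e^{-2}\|P_M\|_\beta$. So (3) also follows from Lemma 3.2(1). ∎

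### 3.3. Equidistribution of new cycles

**Lemma 3.4.** *Let $\nu$ be a bounded probability density on $\mathbb T$. Let $\mathbf m=(m_1,\dots,m_k)$ have independent integer coordinates, each taking any given value with probability at most $2/L$. If $G$ has an absolutely convergent Fourier series on $\mathbb T^k$, then*
$$\mathbb E\Big|\int_{\mathbb T}G(\mathbf m\theta)\nu(\theta)\,d\theta-\int_{\mathbb T^k}G\Big|\le\|\widehat G\|_{\ell^1}\Big(\frac{2\|\nu\|_\infty}{L}\Big)^{1/2}.$$

*Proof.* For $\mathbf a\in\mathbb Z^k\setminus\{0\}$, the integer $\mathbf a\cdot\mathbf m$ takes each value with probability at most $2/L$. By Parseval's identity,
$$\mathbb E|\widehat\nu(\mathbf a\cdot\mathbf m)|^2\le\frac2L\int\nu^2\le\frac2L\|\nu\|_\infty.$$
Expand $G$ and apply the Cauchy–Schwarz inequality to each term. ∎

We shall apply this to products of the functions $f_s$, $s>0$. Their Fourier series converge absolutely, because
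$$f_s(\theta)=2^{s/2}\sum_{j\ge0}\binom{s/2}{j}(-\cos2\pi\theta)^j,\qquad\sum_{j\ge0}\Big|\binom{s/2}{j}\Big|<\infty. \tag{3.5}$$

## 4. Upper bounds for $s>0$

In this section $L$ and $M$ run through the powers of two, including $1$.

### 4.1. The maximum

Put $\Theta(s)=\Lambda(s)$ for $0<s\le2$ and $\Theta(s)=2^{s-1}$ for $s\ge2$. For each $d\ge1$,
$$\frac1d\sum_{c=1}^df_s(c/d)=\sum_{k\in d\mathbb Z}\widehat{f_s}(k)\le\Theta(s). \tag{4.1}$$
Indeed, for $s\le2$, (3.5) shows that $\widehat{f_s}(k)\le0$ for $k\ne0$. For $s\ge2$ we use $f_s\le2^{s-2}f_2$ and the case $s=2$.

**Lemma 4.1.** *For $0<s\le\gamma<\infty$ and $\lambda,\epsilon>0$,*
$$\mathbb E_\lambda\|P_M\|_\gamma^s\ll\sum_{L\le M}L^{\lambda(\Theta(s)-1)-s/\gamma}\,(M/L)^{\lambda(\Lambda(\gamma)^{s/\gamma}-1)+\epsilon}.$$

*Proof.* Put $q=s/\gamma\le1$. Choose a trigonometric polynomial $G\ge f_\gamma$, of degree at most $d_0$ with $d_0\ge1$, whose mean $a$ satisfies $\lambda a^q\le\lambda\Lambda(\gamma)^q+\epsilon$. Let $\rho(\theta)=\min_{1\le d\le d_0}|d\theta|_{\mathbb T}$. The sets
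$$\Omega_L=\{1/(2L)<\rho\le1/L\}\quad(L<M),\qquad\Omega_M=\{\rho\le1/M\}$$
cover $\mathbb T$, and $|\Omega_L|\ll1/L$. Since $q\le1$,
$$\|P_M\|_\gamma^s\le\sum_{L\le M}\Big(\sup_{\Omega_L}|P_L|^s\Big)\Big(\int_{\Omega_L}|P_{L,M}|^\gamma\Big)^q.$$
The two factors in each term are independent.

Each $\theta\in\Omega_L$ lies within $1/L$ of a reduced fraction $c/d$ with $d\le d_0$. For $m\le L$ we then have
$$f_s(m\theta)\le a_m:=f_s(mc/d)+C(m/L)^{s\wedge1}.$$
By (4.1),
$$\mathbb E_\lambda\prod_{m\le L}a_m^{Y_m}=\exp\Big(\lambda\sum_{m\le L}\frac{a_m-1}m\Big)\ll L^{\lambda(\Theta(s)-1)}.$$
There are finitely many fractions, so this bounds the mean of the first factor.

For the second factor let $L<M$, $H=H_M-H_L$ and $\theta\in\Omega_L$. Partial summation gives
$$\sum_{L<m\le M}\frac{e(m\alpha)}m\ll\frac1{L|\alpha|_{\mathbb T}}. \tag{4.2}$$
So a length $m$ with law $1/(mH)$ satisfies $\mathbb EG(m\theta)\le a+C/H$. Condition on the number of factors and use Jensen's inequality. As $a\ge1$, the mean of the second factor is at most
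$$|\Omega_L|^q\exp\big(\lambda H((a+C/H)^q-1)\big)\ll L^{-q}(M/L)^{\lambda(a^q-1)}.$$
The last bound holds trivially for $L=M$ as well. ∎

**Lemma 4.2.** *For $s,\epsilon>0$ we have $U_\infty(M)\ll M^{\tau_\infty(s)+\epsilon}$. If $s>s_1$ and $s\ne s_2$, we may take $\epsilon=0$.*

*Proof.* By Lemmas 3.3(1) and 4.1, for every finite $\gamma\ge s$,
$$U_\infty(M)\ll U_\gamma(M)\ll\sum_{L\le M}L^{\Theta(s)-1}(M/L)^{A_s(\gamma)+\epsilon}.$$
For $s\le s_1$ take $\gamma=\gamma_s$. Then $\Theta(s)-1\le A_s(\gamma_s)$, by Hölder's inequality if $s\le2$ and by Lemma 2.6(3) otherwise. For $s>s_1$ take $\gamma=s$. This proves the first claim. If $s>s_2$ and $\epsilon$ is small, the sum is dominated by the term $L=M$, which proves the second claim in this range.

It remains to show that $U_s(M)\ll M^{\Lambda(s)}$ for $2<s<s_2$. Put $\omega(\alpha)=\min(M,1/|\alpha|_{\mathbb T})$. Since $\sum_{m\le M}\cos(2\pi m\alpha)/m=\log\omega(\alpha)+O(1)$, we have
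$$\mathbb E|P_M(e(\theta))|^s=\exp\Big(\sum_{m\le M}\frac{f_s(m\theta)-1}m\Big)\asymp M^{\Lambda(s)-1}\prod_{k\ge1}\omega(k\theta)^{2\widehat{f_s}(k)}. \tag{4.3}$$
Let $b=2^{s-1}-\Lambda(s)$, so that $0<b<1$. Choose conjugate exponents $p,p'$ and $\eta>0$ with $p(b+\eta)<1$ and $p'\eta\le1/2$. Then choose $k_0$ with $\sum_{k>k_0}2|\widehat{f_s}(k)|\le\eta$.

Away from the fractions with denominator at most $k_0$, the product over $k\le k_0$ is bounded. Near such a reduced fraction $c/d$, it is comparable to $\omega(\theta-c/d)$ raised to the power
$$\sum_{1\le k\le k_0,\ d\mid k}2\widehat{f_s}(k)\le b+\eta,$$
where we used (4.1). It is therefore bounded in $L^p$, uniformly in $M$.

The product over $k>k_0$ is bounded in $L^{p'}$, by Hölder's inequality and $\int\omega(k\theta)^{1/2}d\theta\ll1$. So the whole product in (4.3) has bounded integral. ∎

The first equality in (4.3) holds for all $s>0$. Jensen's inequality in $\theta$, and evaluation at $\theta=1/2$, give respectively
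$$U_s(M)\gg M^{\Lambda(s)},\qquad U_\infty(M)\gg M^{2^{s-1}-1}. \tag{4.4}$$

### 4.2. A recursion for finite $\beta$

**Lemma 4.3.** *Let $s>0$, $\beta<\infty$, $q=s/\beta$, $\alpha=(q\wedge1)/(2q)$ and $a=A_s(\beta)$. Put*
$$u(M)=\Big(e^{-(\Lambda(\beta)^q-1)H_M}\,\mathbb E\|P_M\|_\beta^s\Big)^\alpha\asymp\big(M^{-a}U_\beta(M)\big)^\alpha.$$
*Then*
$$|u(2M)-u(M)|\ll\big(M^{-a}U_\infty(M)\big)^\alpha.$$

*Proof.* Put $W=\int|P_M|^\beta$, $W'=\int|P_{2M}|^\beta$ and $W^*=\|P_M\|_\infty^\beta/M$. Condition on $P_M$ and on $k=K(P_{M,2M})$. Apply Lemma 3.4 with $\nu=|P_M|^\beta/W$ and $G=f_\beta^{\otimes k}$. It shows that the conditional mean of $|W'/W-\Lambda(\beta)^k|$ is at most $C^{k+1}(W^*/W)^{1/2}$.

If $q\le1$, use $|x^q-y^q|\le|x-y|^q$ and Jensen's inequality. If $q>1$, use the mean value theorem and the fact that $W'/W$ and $\Lambda(\beta)^k$ are at most $2^{\beta k}$. In both cases, with a larger $C$,
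$$\mathbb E\big[\,|(W'/W)^q-\Lambda(\beta)^{kq}|\ \big|\ P_M,k\big]\le C^{k+1}(W^*/W)^{q\alpha}.$$
The variable $k$ is Poisson with mean $H_{2M}-H_M\le1$, independently of $P_M$. Put $\rho=\mathbb E\Lambda(\beta)^{kq}=e^{(\Lambda(\beta)^q-1)(H_{2M}-H_M)}$. Multiplying by $W^q$ and using Hölder's inequality, we get
$$\big|\mathbb E[W'^q]-\rho\,\mathbb E[W^q]\big|\ll\big(\mathbb E[W^q]\big)^{1-\alpha}\big(M^{-q}U_\infty(M)\big)^\alpha.$$
Divide by $\rho\,\mathbb E[W^q]$, use $|t^\alpha-1|\le|t-1|$, and multiply by $u(M)$. ∎

Summing the recursion gives, for every finite $\gamma$,
$$U_\gamma(M)^\alpha\ll\sum_{L\le M}\big((M/L)^{A_s(\gamma)}U_\infty(L)\big)^\alpha,\qquad\alpha=\alpha(s,\gamma)>0. \tag{4.5}$$
Take $\gamma=\beta\wedge\gamma_s$. By Lemma 2.6(2), $\max\{A_s(\gamma),\tau_\infty(s)\}=\tau_\beta(s)+s/\beta$. Lemmas 3.3 and 4.2 now give
$$\mathbb E\|Z_n\|_\beta^s\le n^{\tau_\beta(s)+o(1)}\qquad(s>0). \tag{4.6}$$

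## 5. Selection of large values

We say that an event has *overwhelming probability* if it fails with probability $O(n^{-c})$ for every fixed $c$. In this section we prove a lower bound for the norms which holds with overwhelming probability.

### 5.1. One block

For $\mathbf y\in\mathbb T^k$ put $V_k(\mathbf y)=\sum_i\log|1-e(y_i)|$, with $V_0=0$. Let $p_k(a)$ be the measure of the open set $\{V_k>a\}$. The summands are independent and centred, with cumulant generating function $\phi$. So Cramér's theorem gives
$$p_k\big(k\phi'(\gamma)\big)=e^{-k(D(\gamma)+o(1))}\qquad(k\to\infty), \tag{5.1}$$
locally uniformly in $\gamma>0$. By the central limit theorem, $\inf_kp_k(-1)>0$.

The set $\{V_k>a\}$ has a boundary of measure zero. If $p_k(a)>0$, its indicator function therefore has a trigonometric polynomial minorant with mean at least $p_k(a)/2$. It also has a trigonometric polynomial majorant with mean at most $2p_k(a)$.

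Fix $\beta$ and a number $\lambda_*>0$. For an integer $B\ge2$ put $\ell=\log B$ and
$$\xi(k)=\begin{cases}\ell\,x_\beta(k/\ell),&0<k\le\lambda_*\ell,\\0,&\text{otherwise.}\end{cases}$$
Then $0\le\xi(k)\le k$.

**Lemma 5.1.** *Let $\epsilon>0$ and let $B$ be large enough. For each $k\ge0$ there is $a_k\ge-1$ such that $p_k:=p_k(a_k)$ satisfies*
$$p_k\ge\frac4B,\qquad a_k+\frac1\beta\log\frac{p_k}4\ge\xi(k)-\epsilon\ell.$$

*Proof.* If $k\le\epsilon\ell/2$ or $k>\lambda_*\ell$, take $a_k=-1$.

Otherwise $\gamma=\beta\wedge D^{-1}(\ell/k)$ lies in a compact subset of $(0,\infty)$ that does not depend on $B$. Take $a_k=k\phi'((1-\delta)\gamma)$ with a small fixed $\delta>0$. Since $kD(\gamma)\le\ell$, we have $kD((1-\delta)\gamma)\le(1-c)\ell$ for some $c>0$ independent of $B$. The first inequality follows from (5.1). The second follows from (5.1) and from $\xi(k)=k(\phi'(\gamma)-D(\gamma)/\beta)$, provided that $\delta$ is small enough. ∎

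### 5.2. Many blocks

**Proposition 5.2.** *Fix $\beta,\lambda,\lambda_*,\epsilon$, and $B$ as in Lemma 5.1. Let $L\ge1$ and $J\ge0$ be integers with $LB^J\le n$. Let $v\ge-1$, and let $R$ be a deterministic cycle product with*
$$K(R)\le\log^2n,\qquad\deg R\le\epsilon L\log n,\qquad L\,N_R(v)\ge\log^3n.$$
*Put $L_j=LB^j$ and $k_j=K(P_{L_j,L_{j+1}})$. Then with overwhelming $\mathbb P_\lambda$-probability, uniformly in $L,J,v,R$,*
$$\log\|RP_{L,L_J}\|_\beta\ge v+\frac1\beta\log N_R(v)+\sum_{j<J}\xi(k_j)-8\epsilon\log n.$$

*Proof.* **Step 1: the levels.** Put $R_j=RP_{L,L_j}$. We define levels $v_j$ recursively, starting from $v_0=v$, and write $N_j=N_{R_j}(v_j)$. Call block $j$ *good* if
$$N_{R_{j+1}}(v_j+a_{k_j})\ge\tfrac14p_{k_j}N_j,$$
and in that case put $v_{j+1}=v_j+a_{k_j}$. Otherwise call it *bad*, and put
$$v_{j+1}=v_j-\Delta_j,\qquad\Delta_j=\deg R_j/L_j+k_j.$$
For a bad block, Lemma 3.1 gives $N_{j+1}\ge N_j$. So $N_{j+1}\ge N_j/B$ in both cases, and
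$$L_jN_j\ge\log^3n\quad\text{for all }j. \tag{5.2}$$
We also have
$$\Delta_j\le\epsilon B^{-j}\log n+k_j+\sum_{i=1}^jB^{1-i}k_{j-i}. \tag{5.3}$$

**Step 2: bad blocks are rare.** Condition on the blocks before $j$, and suppose that $\sum_{i<j}k_i\le\log^2n$. Then $\log\|R_j\|_\infty-v_j=O(\log^2n)$ by (5.3). By (5.2), the probability density $\nu=(\log|R_j|-v_j)^+/N_j$ satisfies $\|\nu\|_\infty/L_j\ll1/\log n$.

If block $j$ has $k$ lengths $\mathbf m$, then
$$N_{R_{j+1}}(v_j+a_k)\ge N_j\int_{\mathbb T}\mathbf 1\{V_k(\mathbf m\theta)>a_k\}\,\nu(\theta)\,d\theta.$$
Apply Lemma 3.4 to a minorant with mean at least $p_k/2$. Given $k_j=k$, the block is then bad with probability $O_k((\log n)^{-1/2})$. The variable $k_j$ is Poisson with mean at most $\lambda\ell$. So the conditional probability that block $j$ is bad is at most some $\delta_n\to0$, uniformly.

We have $\sum_{j<J}k_j\le\log^2n$ with overwhelming probability. For fixed $\eta>0$, the probability that this holds and that more than $\eta\log n$ blocks are bad is at most $2^J\delta_n^{\eta\log n}$. Since $2^J\le n$, at most $\eta\log n$ blocks are bad with overwhelming probability.

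**Step 3: bad blocks cost little.** Fix $c>0$. The probability that some set of at most $\eta\log n$ blocks contains more than $\epsilon\log n$ factors is at most
$$2^J(e\lambda\ell\eta/\epsilon)^{\epsilon\log n}.$$
This is at most $n^{-c}$ if $\eta$ is small enough. Apply this to the set of bad blocks and to its translates. By (5.3), with probability $1-O(n^{-c})$,
$$\sum_{j\text{ bad}}\xi(k_j)\le\epsilon\log n,\qquad\sum_{j\text{ bad}}\Delta_j\le5\epsilon\log n.$$
Lemma 5.1 and $J\ell\le\log n$ then give
$$v_J+\frac1\beta\log N_J\ge v+\frac1\beta\log N_0+\sum_{j<J}\xi(k_j)-7\epsilon\log n.$$
Finally, $\|R_J\|_\beta^\beta\ge\beta e^{\beta v_J}N_J$ if $\beta<\infty$, and $\|R_J\|_\infty\ge e^{v_J}$ because $N_J>0$. ∎

## 6. Growth rates

### 6.1. Case $s<0$

**Lemma 6.1.** *For $s<0$ we have $\mathbb E\|Z_n\|_\beta^s\le n^{\tau_\beta(s)+o(1)}$.*

*Proof.* Let $\lambda>0$, and let $\gamma\le\beta$ be the minimizer for $x_\beta(\lambda)$. The inequality $\lambda t-h(\lambda)\le e^t-1$ and Lemma 2.6(2) give
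$$sx_\beta(\lambda)-h(\lambda)\le A_s(\gamma)-s/\beta\le\tau_\beta(s).$$
Letting $\lambda\to0$ shows that $\tau_\beta(s)\ge-1$.

Take $\lambda_*=3$. Under $\mathbb P_1$, each $k_j$ in Proposition 5.2 is Poisson with mean between $\ell-1$ and $\ell$. Hence $\mathbb P[k_j=k]\le e^{1-\ell h(k/\ell)}$ and $\mathbb P[k_j>3\ell]\le e^{-\ell}$. Given $\epsilon>0$, for large $B$ we obtain
$$\mathbb Ee^{s\xi(k_j)}\le C\ell\,e^{\ell\tau_\beta(s)}\le e^{\ell(\tau_\beta(s)+\epsilon)}.$$

Choose $L,J$ with $\log^3n\le L\le2B\log^3n$ and $M:=LB^J\sim n/(\epsilon\log n)$. The variable $K(P_L)$ is Poisson with mean $O(\log\log n)$, so it is at most $\epsilon\log n$ with overwhelming probability. In that case Proposition 5.2 applies with $R=P_L$ and $v=-1$. Since $\|P_M\|_\beta^s\le1$ always holds and the $k_j$ are independent, we get
$$\mathbb E\|P_M\|_\beta^s\le n^{\tau_\beta(s)+O_s(\epsilon)}.$$

By Lemma 3.1, $\|Z_n\|_\beta\ge e^{-2n/M}\|Z_{n,M}\|_\beta\ge n^{-3\epsilon}\|Z_{n,M}\|_\beta$. By Lemma 3.2(3), $Z_{n,M}\ne Z_n$ with overwhelming probability. Apply Lemma 3.2(2) and let $\epsilon\to0$. ∎

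**Lemma 6.2.** *For $\lambda,\epsilon>0$ we have $\mathbb P\big[\|Z_n\|_\beta\le n^{x_\beta(\lambda)+\epsilon}\big]\ge n^{-h(\lambda)-o(1)}$.*

*Proof.* Let $\gamma$ be the minimizer for $x_\beta(\lambda)$, and let $M\asymp n/\log^3n$ be a power of two. For $0<t\le2\wedge\gamma$ we have $\Theta(t)\le\Lambda(\gamma)^{t/\gamma}$. So Lemma 4.1 gives
$$\mathbb E_\lambda\|P_M\|_\gamma^t\le M^{\lambda(\Lambda(\gamma)^{t/\gamma}-1)+o(1)}.$$
Take $t$ small and use Markov's inequality. With $\mathbb P_\lambda$-probability tending to one, we have $\|P_M\|_\gamma\le n^{\lambda\phi(\gamma)/\gamma+\epsilon/2}$ and $T_M<n$. Then $\|P_M^+\|_\beta\le n^{x_\beta(\lambda)+\epsilon}$ by (3.2). The claim follows from (3.3) and Lemma 3.2(1). ∎

### 6.2. Case $s>0$

We now combine the three mechanisms of Section 2.2 on successive ranges of cycle lengths. Mixtures are needed because $\tau_\beta$ has corners.

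**Proposition 6.3.** *Let $s>0$. Let $t_1,t_2,t_3\ge0$ have sum $1$, with $t_2=0$ if $s\le s_1$. Put*
$$\bar\tau=\sum_it_i\,\tau^{(i)}(s),\qquad y=\sum_it_i\,(\tau^{(i)})'(s).$$
*For every $\epsilon>0$ and all large $n$,*
$$\mathbb P\big[\|Z_n\|_\beta\ge n^{y-\epsilon}\big]\ge n^{-(sy-\bar\tau)-\epsilon}.$$

*Proof.* By continuity we may assume that $t_1,t_3>0$. It suffices to prove the claim with $O(\epsilon)$ in place of $\epsilon$. We work with the Poisson variables, take $B$ large, and put $w=\lceil\log^6n\rceil$.

We shall define $M_1<M_2<M_3$. We require that no length lies in $(M_1,wM_1]$ or in $(M_2,wM_2]$. This has probability $n^{-o(1)}$.

**Step 1: odd cycles.** Put $M_1=\lfloor n^{t_1}\rfloor$, $\kappa=2^{s-1}$ and $K=\lfloor\kappa\log M_1\rfloor$. We require that $P_{M_1}$ has exactly $K$ factors, all of odd length. The probability is
$$e^{-H_{M_1}}\frac{(\frac12\log M_1+O(1))^K}{K!}=n^{-t_1(\kappa\log(2\kappa)-\kappa+1)+o(1)}.$$
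On this event $|P_{M_1}|$ attains its maximum $2^K$ at $x=-1$. Put $\eta=1/(M_1\log^3n)$. By (3.1), $|P_{M_1}|\ge2^{K-1}$ on $E_0=[\frac12+\eta,\frac12+2\eta]$.

**Step 2: an exceptional peak.** Put $L_j=wM_1B^j$, $J=\lfloor t_2\log n/\ell\rfloor$ and $M_2=L_J$. If $t_2=0$ there is nothing more to do in this step.

Otherwise $\Lambda(s)D(s)>1$. We condition on each of the $J$ blocks $(L_j,L_{j+1}]$ having exactly $k=\lfloor\Lambda(s)\ell\rfloor$ factors. This has probability at least $n^{-t_2h(\Lambda(s))-\epsilon}$. Let $\mathbf m_j$ be the lengths in block $j$, and put
$$\mathcal A=\{V_k>k\phi'(s)\},\qquad p=|\mathcal A|,\qquad E_{j+1}=\{\theta\in E_j:\mathbf m_j\theta\in\mathcal A\},\qquad X_j=L_j|E_j|.$$
Then $X_0\sim\log^3n$. By (5.1), $p=B^{-\Lambda(s)D(s)+o(1)}$ as $B\to\infty$, so we may assume that $4p\le1/B$.

For $\theta\in E_0$ and a fixed integer $d\ne0$ we have $|d\theta|_{\mathbb T}\ge\eta$. By (4.2), each length $m$ in block $j$ satisfies $\mathbb E\,e(dm\theta)\ll1/(L_j\eta)\to0$. Using a minorant of $\mathbf 1_{\mathcal A}$, we get $\mathbb P[\mathbf m_j\theta\in\mathcal A]\ge p/4$, uniformly in $j$ and $\theta\in E_0$. The blocks are independent, so
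$$\mathbb EX_J\ge X_0(Bp/4)^J.$$

Next we bound the higher moments of $X_J$. Let $\mathcal N$ be the number of $j<J$ with $X_{j+1}>X_j\ge X_0$. Since $X_{j+1}\le BX_j$ always holds, we have $X_J\le X_0B^{1+\mathcal N}$.

Suppose that $X_j\ge X_0$. The inequality $X_{j+1}>X_j$ requires $|E_{j+1}|>4p|E_j|$. Apply Lemma 3.4 to $\nu=\mathbf 1_{E_j}/|E_j|$ and to a majorant of $\mathbf 1_{\mathcal A}$ with mean at most $2p$. It shows that this has conditional probability $O((\log n)^{-3/2})$. As $J=O(\log n)$, we have $\mathbb EB^{r\mathcal N}=1+o(1)$ for each fixed $r>1$. Hence $\mathbb EX_J^r\ll X_0^r$.

By Hölder's inequality with $r$ large,
$$\mathbb P[X_J>0]\gg(Bp/4)^{Jr/(r-1)}\ge n^{-t_2(\Lambda(s)D(s)-1)-\epsilon}.$$
Note that $h(\Lambda(s))+\Lambda(s)D(s)-1=s\Lambda'(s)-\Lambda(s)$. On the events chosen so far, evaluation at a point of $E_J$ gives
$$\log\|P_{M_2}\|_\infty\ge\big(t_1\kappa\log2+t_2\Lambda'(s)-\epsilon\big)\log n.$$

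**Step 3: a change in the number of cycles.** Put $R=P_{M_2}$, $v=\log\|R\|_\infty-1$ and $L=wM_2$. We have $K(R)\ll\log n$ and $\deg R\ll M_2\log n$. By (3.1), $N_R(v)\gg1/(M_2\log n)$. So the hypotheses of Proposition 5.2 hold. Let $M_3$ be the largest number of the form $LB^{J'}$ that does not exceed $n/\log^3n$.

Apply the proposition on $(L,M_3]$ with $\lambda=\lambda_s$ and $\lambda_*=\lambda_s+1$. As $B\to\infty$, $\mathbb E_\lambda\xi(k_j)/\ell$ tends to $x_\beta(\lambda_s)$, uniformly in $j$. By Chebyshev's inequality for $\sum\xi(k_j)$, with $\mathbb P_\lambda$-probability tending to one we have $T_{M_3}\le n/2$ and
$$\frac{\log\|P_{M_3}\|_\beta}{\log n}\ge t_1\kappa\log2+t_2\Lambda'(s)-\frac{t_1+t_2}\beta+t_3x_\beta(\lambda_s)-O(\epsilon)=y-O(\epsilon).$$
By (3.3), this event has conditional $\mathbb P_1$-probability at least $n^{-t_3h(\lambda_s)-o(1)}$.

Together, the three steps have probability at least $n^{-c-O(\epsilon)}$, where
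$$c=t_1\big(\kappa\log(2\kappa)-\kappa+1\big)+t_2\big(s\Lambda'(s)-\Lambda(s)\big)+t_3h(\lambda_s)=sy-\bar\tau$$
by Lemma 2.6(5). Lemma 3.1 gives $\|P_{M_3}^+\|_\beta\ge e^{-2}\|P_{M_3}\|_\beta$. Since $M_3=n^{1-o(1)}$, Lemma 3.2(1) completes the proof. ∎

### 6.3. Proofs of Theorem 2.2(1) and Theorem 2.3

The upper bounds in Theorem 2.2(1) are (4.6) and Lemma 6.1. For $s<0$, the lower bound follows from Lemma 6.2 with $\lambda=\lambda_s$, together with Lemma 2.6(5). For $s>0$, it follows from Proposition 6.3 with $t_i=1$ for an admissible $i$ such that $\tau^{(i)}(s)=\tau_\beta(s)$. The case $s=0$ is trivial. This proves Theorem 2.2(1).

In particular, $\tau_\beta$ is a limit of convex functions and is therefore convex. It is differentiable at $0$, with derivative $x_\beta(1)$. Its slope tends to $\infty$ as $s\to\infty$. Its slope tends to $0$ as $s\to-\infty$, because then $\lambda_s\to0$. So $I_\beta$ is finite, convex and continuous on $(0,\infty)$, and vanishes only at $x_\beta(1)$. Both upper bounds in Theorem 2.3 follow from Markov's inequality.

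Let $0<y<x_\beta(1)$. Then $y=x_\beta(\lambda_s)$ for some $s<0$, and $I_\beta(y)=h(\lambda_s)$. Lemma 6.2 gives
$$\mathbb P\big[\|Z_n\|_\beta\le n^{y+\epsilon}\big]\ge n^{-I_\beta(y)-o(1)}.$$

Now let $y>x_\beta(1)$. Then $y$ is a subgradient of $\tau_\beta$ at some $s>0$, and $I_\beta(y)=sy-\tau_\beta(s)$. If $s>s_1$, then $y$ is a convex combination of the derivatives of those $\tau^{(i)}$ which attain the maximum at $s$. If $s<s_1$, then $y=(\tau^{(3)})'(s)$.

The last equality also holds at $s=s_1$. Indeed, $\tau^{(1)}(s_1)<\tau^{(2)}(s_1)\le\tau^{(3)}(s_1)$. Equality in the second place forces $\beta\ge s_1$, and then both derivatives equal $\Lambda'(s_1)-1/\beta$.

In all cases Proposition 6.3 gives
$$\mathbb P\big[\|Z_n\|_\beta\ge n^{y-\epsilon}\big]\ge n^{-I_\beta(y)-\epsilon}.$$
Since $I_\beta$ is continuous, both lower bounds in Theorem 2.3 follow. ∎

### 6.4. Proof of Theorem 2.2(2)

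Let $s>0$, $\gamma=\beta\wedge\gamma_s$ and $a=A_s(\gamma)$. Again $L$ and $M$ are powers of two.

**Case $a>\tau_\infty(s)$.** Here $s=s_2$ is allowed. Since $A_s(\gamma_s)\le\tau_\infty(s)$, we have $\gamma=\beta<\infty$. By Lemmas 4.2 and 4.3, there are $u\ge0$ and $c>0$ with $u(M)=u+O(M^{-c})$.

If $u$ were $0$, Lemma 3.3(2) would give $\mathbb E\|Z_n\|_\beta^s\ll n^{\tau_\beta(s)-c/\alpha}$. This contradicts Theorem 2.2(1). Hence $U_\beta(M)\asymp M^a$, and Lemma 3.3 gives the claim.

**Case $a<\tau_\infty(s)$ and $s\ne s_2$.** Here $s>s_1$. By (4.5) and Lemma 4.2 with $\epsilon=0$,
$$U_\beta(M)\ll U_\gamma(M)\ll M^{\tau_\infty(s)}.$$
Lemma 3.3(2) gives the upper bound.

For the lower bound, take $M$ between $c_0n/2$ and $c_0n$. By parts (1) and (3) of Lemma 3.3, it suffices to find $L\le M$ with $L\gg M$ and $U_\infty(L)\gg L^{\tau_\infty(s)}$. For $s>s_2$, (4.4) shows that $L=M$ will do.

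For $s_1<s<s_2$ we have $\gamma_s<s$ and $\delta:=\Lambda(s)-A_s(\gamma_s)>0$. By Lemma 3.3(1) and (4.4), $U_{\gamma_s}(M)\gg U_s(M)\gg M^{\Lambda(s)}$. Inserting this into (4.5) gives
$$1\ll\sum_{L\le M}(L/M)^{\alpha\delta}\big(L^{-\Lambda(s)}U_\infty(L)\big)^\alpha.$$
The last factor is bounded, by Lemma 4.2. So if $c>0$ is small enough, the terms with $L\ge cM$ still have a sum $\gg1$. There are boundedly many of them, and the largest provides the required $L$. ∎

## 7. Concluding remarks

The function $I_\infty$ is linear between $y_2$ and $y_3$. In this range, Proposition 6.3 attains the correct probability by making all cycles odd up to length $n^t$, where $t$ moves from $0$ to $1$. We have not proved that this describes the conditional law of the permutation. The following questions remain open here.

1. Under the assumptions of Theorem 2.2(2), does $n^{-\tau_\beta(s)}\mathbb E\|Z_n\|_\beta^s$ converge, and what is the limit?
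2. What is the factor $n^{o(1)}$ in the frozen phase, on the phase boundaries, and for $s<0$?
3. What is the law of the cycle counts, given that $\|Z_n\|_\infty\ge n^y$?
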